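# Θ(n/k) Queries for Submodular Maximization with a k-System Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle queries are needed to maximize a non-negative submodular function over a $k$-system with $n$ elements and rank $r$. Han et al. (2021) obtained an approximation ratio of $(1+\epsilon)(1+\sqrt k)^2$ with $\mathcal O(\frac n\epsilon\log\frac r\epsilon)$ queries. We give a randomized algorithm with ratio $(1+\epsilon)(k+2+1/k)$ that makes $\mathcal O(\frac{n}{k\epsilon^3}\log^2\frac1\epsilon)$ value and independence queries in expectation. This bound has no logarithmic factor in $n$, $r$ or $k$. It is optimal for fixed $\epsilon$, because every $\mathcal O(k)$-approximation needs $\Omega(n/k)$ queries. Deterministic algorithms need $\Omega(n)$. The same algorithm achieves ratio $k+2+1/k+\Delta$ with $\mathcal O(n\log^4(2k))$ expected queries for any fixed $\Delta>0$.

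## 1 Introduction

Selection tasks such as data summarization and influence maximization often have utilities with diminishing returns. Evaluating the utility is usually the expensive step, so algorithms for these tasks are judged by their number of evaluations as well as by the quality of their output.

Let $\mathcal N$ be a ground set of $n$ elements. We consider the problem
$$\max\{f(S):S\in\mathcal I\},$$
where $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular and possibly non-monotone, and $(\mathcal N,\mathcal I)$ is a $k$-system of rank $r$. This class of constraints contains intersections of $k$ matroids, $k$-matchoids and $k$-extendible systems.

For monotone $f$, the greedy algorithm has ratio $k+1$ (Fisher et al., 1978). For general $f$, Han et al. (2021) achieved ratio $(1+\epsilon)(1+\sqrt k)^2$ with $\mathcal O(\frac n\epsilon\log\frac r\epsilon)$ queries. Aggarwal (2026) recently achieved $k+(1+o(1))\ln k$ in polynomial time. The fast algorithms for this problem may re-evaluate an element at logarithmically many scales. It is natural to ask whether this is necessary, and how much randomization can save.

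We answer both questions. Our contributions are as follows.

- We present FastPriceGreedy, which has ratio $(1+\epsilon)(k+2+1/k)$ and makes $\mathcal O(\frac{n}{k\epsilon^3}\log^2\frac1\epsilon)$ queries in expectation. For monotone $f$ its ratio is $(1+\epsilon)(k+1)$. We know of no earlier $\mathcal O(k)$-approximation for general $k$-systems with even $\mathcal O(n)$ queries.
- We show that high accuracy does not cost a factor polynomial in $k$. For $1\le\Delta\le k$, ratio $k+2+1/k+\Delta$ takes $\mathcal O(\frac n\Delta\log^4\frac{2k}\Delta)$ expected queries.
- We prove by an elementary argument that every $\mathcal O(k)$-approximation needs $\Omega(n/k)$ expected queries, and $\Omega(n)$ queries if it is deterministic. Thus our query bound is tight for fixed $\epsilon$, and randomization saves a factor of $\Omega(k)$.

The main text gives the algorithms and statements. Complete proofs are in the appendices.

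## 2 Related Work

**Algorithms for $k$-systems:** Feldman et al. (2017) obtained ratio $k+\mathcal O(\sqrt k)$ by running greedy repeatedly. They also showed that polynomially many queries cannot give ratio $k+1/2-\epsilon$. Han et al. (2020) and Feldman et al. (2020) grew several disjoint solutions at once, as Kuhnle (2019) had done for a cardinality constraint. Han et al. (2021) added random rejections to this framework. The algorithm of Aggarwal (2026) works even in one random-order pass, and it uses discounted and capped scores in successive greedy solutions. Table 1 compares these bounds with ours.

**Table 1.** Non-monotone submodular maximization over a $k$-system.

| Source | Ratio | Queries |
|---|---|---|
| Feldman et al. (2017) | $k+2\sqrt k+3+6/\sqrt k$ | $\mathcal O(nr\sqrt k)$ |
| Feldman et al. (2020) | $(1-2\epsilon)^{-2}(1+\sqrt{k+2})^2$ | $\mathcal O(\frac{kn}\epsilon\log\frac n\epsilon)$ |
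| Han et al. (2021) | $(1+\epsilon)(1+\sqrt k)^2$ | $\mathcal O(\frac n\epsilon\log\frac r\epsilon)$ |
| Aggarwal (2026) | $k+(1+o(1))\ln k$ | polynomial |
| This work | $(1+\epsilon)(k+2+1/k)$ | $\mathcal O(\frac n{k\epsilon^3}\log^2\frac1\epsilon)$ expected |
| This work, fixed $\Delta>0$ | $k+2+1/k+\Delta$ | $\mathcal O(n\log^4(2k))$ expected |

**Subsampling and Linear-Query Algorithms:** For the smaller class of $k$-extendible systems, greedy on a random $\frac1{k+1}$-fraction of $\mathcal N$ has ratio $k+2+1/k$ (Feldman et al., 2017). A threshold version uses $\mathcal O(\frac n{k\epsilon}\log\frac r\epsilon)$ queries (Li et al., 2018).

For $k$-systems, some saving from subsampling is implicit in Han et al. (2021). Their single-solution rule has ratio $(k+1/p)/(1-p)$, and tossing its coins in advance confines it to a $p$-fraction of $\mathcal N$. This ratio is never below $(1+\sqrt{k+1})^2$, and the usual acceleration still costs a factor of $\log r$.

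Linear-query algorithms are known for cardinality and knapsack constraints (Li et al., 2022) and for matroids (Balkanski et al., 2024). Matroid structure also permits ratios better than those possible for general $k$-systems (Terao, 2026; Feldman & Ward, 2026).

**Techniques We Build On:** Geometric thresholds are due to Badanidiyuru & Vondrák (2014). Random perturbations and their analysis through a critical value come from online matching (Aggarwal et al., 2011; Devanur et al., 2013). Our price update is a multiplicative-weights rule (Arora et al., 2012), used to obtain a distribution with small marginals in the spirit of Carr & Vempala (2002).

Our preprocessing combines disjoint solutions with one independent set per weight class (Crouch & Stubbs, 2014; Haba et al., 2020). Using a solution on a small sample to simplify the remaining instance goes back to Karger et al. (1995) and Kumar et al. (2013).

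## 3 Preliminaries and Notations

**Definition 1 (independence system).** A pair $(\mathcal N,\mathcal I)$ with $\mathcal I\subseteq2^{\mathcal N}$ is an independence system if $\mathcal I$ is non-empty and closed under taking subsets. A *base* of $Y\subseteq\mathcal N$ is a maximal independent subset of $Y$.

**Definition 2 ($k$-system).** For $k\ge1$, an independence system is a $k$-system if, for every $Y\subseteq\mathcal N$, the sizes of any two bases of $Y$ differ by a factor of at most $k$.

We fix an optimal solution $O$ and an arbitrary order of $\mathcal N$. We write $S+u=S\cup\{u\}$ and $w(X)=\sum_{u\in X}w(u)$. We also set
$$f(u\mid S)=f(S+u)-f(S),\qquad f^+(u\mid S)=\max\{0,f(u\mid S)\}.$$
Submodularity means that $f(u\mid S)\ge f(u\mid S')$ whenever $S\subseteq S'$ and $u\notin S'$. Hence $f^+(u\mid S)$ is non-increasing in $S$, even when $S$ comes to contain $u$. Since $f\ge0$, we also have $f(S\cup S')\le f(S)+f(S')$.

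An algorithm knows $k$ and may query $f(S)$ and $\mathbf 1_{\mathcal I}(S)$ for any $S\subseteq\mathcal N$, feasible or not. We count queries of both kinds. The algorithm has ratio $\alpha$ if its output $S$ is always feasible and $f(O)\le\alpha\,\mathbb E[f(S)]$. All hidden constants in our lemmas and theorems are absolute.

We use two standard facts. The first holds because $S$ is a base of $S\cup X$, while $X$ extends to such a base.

**Lemma 1.** If $S,X\in\mathcal I$ and $S+u\notin\mathcal I$ for all $u\in X\setminus S$, then $|X|\le k|S|$.

**Lemma 2 (Buchbinder et al., 2014).** Let $g$ be non-negative and submodular. If a random set $Y$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E[g(Y)]\ge(1-p)g(\emptyset)$.

## 4 A Randomized Greedy Algorithm with Prices

Our basic procedure, Algorithm 1, runs threshold greedy for $T$ rounds. An element is accepted only if its marginal gain exceeds the threshold by a random *price*. Prices are heavy-tailed, so for large $k$ most elements can be dismissed without a query.

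The procedure receives *caps* $w:\mathcal N\to\mathbb R_{\ge0}$, and it tests $u$ only at thresholds between $w(u)/R$ and $w(u)$. Its parameters are
$$\kappa\ge k,\qquad\gamma\in(0,1],\qquad R\ge e,\qquad\eta\in(0,\tfrac12],\qquad\text{an integer }T\ge1/\eta.$$
Define
$$\lambda=\eta(\kappa+1),\qquad p=\frac1{\kappa+1}\Big(\frac1{1-\eta}+\frac{\ln R}{\eta T}\Big),$$
$$\Gamma=\{(1+\gamma)^j:j\in\mathbb Z\},\qquad\Gamma_u=\Gamma\cap[w(u)/R,\;w(u)].$$

**Algorithm 1: RandomPriceGreedy$(w,\kappa,\gamma,R,\eta,T)$**

1. Draw independent exponential variables $\xi_t(u)$ of mean 1, for $t\in[T]$ and $u\in\mathcal N$. Set $a_1(u)\gets w(u)/R$.
2. For $t=1,\dots,T$:
   - Set $S_t\gets\emptyset$. For all $u$, set $c_t(u)\gets a_t(u)e^{\lambda\xi_t(u)}$ and $b_t(u)\gets a_t(u)$.
   - Scan the pairs $(\tau,u)$ with $\tau\in\Gamma_u$ by decreasing $\tau$, breaking ties by the order of $\mathcal N$. Whenever $u\notin S_t$ and $S_t+u\in\mathcal I$, compute the *surplus* $\sigma=\min\{w(u),f(u\mid S_t)\}-\tau$.
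     - If $\sigma\ge c_t(u)$, add $u$ to $S_t$ and set $b_t(u)\gets c_t(u)$.
     - Otherwise set $b_t(u)\gets\max\{b_t(u),\sigma\}$.
   - For all $u$, set $a_{t+1}(u)\gets(1-\eta)b_t(u)$.
3. Return $S_t$ for a uniformly random $t\in[T]$.

From now on $S_t$ and $b_t$ denote the values at the end of round $t$, and $Y_t(u)=\mathbf 1\{u\in S_t\}$. The price distribution is chosen so that the growth from $a_t(u)$ to $b_t(u)$ measures both how often $u$ is accepted and how much it pays.

**Lemma 3.** For every $t$ and every $u$ with $w(u)>0$,
$$\mathbb E\Big[\ln\frac{b_t(u)}{a_t(u)}\Big]=\lambda\,\mathbb E[Y_t(u)],\qquad\mathbb E[b_t(u)-a_t(u)]=\lambda\,\mathbb E[c_t(u)Y_t(u)].$$

We will charge $b_t(u)$ to a rejected element and credit $\kappa c_t(u)$ to an accepted one. The net charge is
$$\rho_t(u)=b_t(u)(1-Y_t(u))-\kappa c_t(u)Y_t(u).$$
Summing the identities of Lemma 3 over the rounds gives the next lemma.

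**Lemma 4.** For every $u$, we have $\frac1T\sum_t\mathbb E[Y_t(u)]\le p$ and $\frac1T\sum_t\mathbb E[\rho_t(u)]\le w(u)/R$.

Call $X\subseteq\mathcal N$ *admissible* if $\{u\in X:\tau\in\Gamma_u\}\in\mathcal I$ for every $\tau\in\Gamma$. Every independent set is admissible. Section 5 will also need admissible sets that may be dependent.

**Lemma 5.** If $X$ is admissible, then in every round of every execution,
$$\sum_{u\in X}\min\{w(u),f^+(u\mid S_t)\}\le(1+\gamma)\kappa f(S_t)+\frac{2w(X)}R+\sum_{u\in X}\rho_t(u).$$

These lemmas lead to the following guarantees.

**Theorem 1.** RandomPriceGreedy returns a set $S\in\mathcal I$ with the following properties.

1. $\Pr[u\in S]\le p$ for every $u$.
2. Every fixed admissible set $X$ satisfies
$$\mathbb E\Big[\sum_{u\in X}\min\{w(u),f^+(u\mid S)\}\Big]\le(1+\gamma)\kappa\,\mathbb E[f(S)]+\frac{3w(X)}R.$$
3. If evaluating one cap takes at most $C$ queries, then the procedure can be implemented with $\mathcal O\big(n\min\{1,pT^2\}(C+\frac T\gamma\log R)\big)$ expected queries.

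**Discussion of Theorem 1:** The obvious caps are the singleton gains. With them $w(O)$ can be as large as $r\cdot f(O)$, so the error term forces $R\ge r$ and a factor of $\log r$ appears. We therefore need caps that are much smaller in total but still account for the value of $O$.

## 5 A Randomized Algorithm with Optimal Query Complexity

Fix $\delta\in(0,\frac1{100}]$ and let
$$\ell=\lceil1/\delta\rceil,\qquad q=\delta/k,\qquad B=(k/\delta)^3.$$

Algorithm 2 builds disjoint sets $U_1,\dots,U_\ell$, which may be infeasible. Let $U_i^<(u)$ be the set of elements of $U_i$ that precede $u$. The initial cap of any $u\in\mathcal N$ is
$$w_0(u)=\max_{i\in[\ell]}f^+(u\mid U_i^<(u)).$$
If $w_0(u)>0$, the *level* of $u$ is $\lfloor\log_Bw_0(u)\rfloor$. Caps are evaluated only on demand.

**Algorithm 2: BuildCaps**

1. Start with empty sets $U_i$ for $i\in[\ell]$ and $I_j$ for $j\in\mathbb Z$.
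2. For each $u\in\mathcal N$ in order, independently with probability $q$:
   - Compute $w_0(u)$.
   - If $w_0(u)>0$ and $I_j+u\in\mathcal I$, where $j$ is the level of $u$, add $u$ to $I_j$ and to one set $U_i$ attaining the maximum in $w_0(u)$.
3. Let $W=\bigcup_iU_i=\bigcup_jI_j$.

Capping hides the part of the value of $O$ that the sets $U_i$ already cover. We will show that the later greedy runs recover almost all of it. The reason is that those runs only ever compare elements with similar caps, and at any one scale $W$ behaves like a union of five independent sets.

**Definition 3.** A set $X$ is *locally independent* if $\{u\in X:\tau\le w_0(u)\le B^4\tau\}\in\mathcal I$ for every $\tau>0$.

**Lemma 6.** The output of BuildCaps has the following properties.

1. For all $Z\subseteq\mathcal N$ and $i\in[\ell]$,
$$f(O\cup U_i\cup Z)\le f(Z)+\sum_{u\in O\cup U_i}\min\{w_0(u),f^+(u\mid Z)\}.$$
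2. $W$ can be partitioned into five locally independent sets.
3. Both $\mathbb E[w_0(W)]$ and $\mathbb E[w_0(O)]$ are at most $\delta B^3f(O)$.

These caps allow $R=B^3$, which replaces $\log r$ by $\log(k/\delta)$. To remove $\log k$ as well, Algorithm 3 shrinks the caps through a sequence of coarse calls. Their sampling rates roughly double from one call to the next, so their total cost is dominated by the last of them.

**Algorithm 3: FastPriceGreedy$(\delta)$**

1. Run BuildCaps and set $Z_0\gets\emptyset$.
2. If $k\le\delta^{-2}$, set $J\gets0$ and $R\gets B^3$. Otherwise set $J\gets\lceil\log_4(B^3)\rceil$ and $R\gets1/\delta$.
3. For $s=1,\dots,J$:
   - $A_s\gets$ RandomPriceGreedy$(w_{s-1},\,2^{J-s}k,\,1,\,12,\,\frac12,\,2)$.
   - $Z_s\gets Z_{s-1}\cup A_s$.
   - Define $w_s(u)=\max\big\{w_0(u)/B^3,\ \min\{w_0(u),f^+(u\mid Z_s)\}\big\}$.
4. Set $\eta\gets\min\{\frac12,k\delta\}$ and $T\gets\big\lceil\frac1\eta\big(1+\frac{\ln R}{k\delta}\big)\big\rceil$.
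5. $A_{J+1}\gets$ RandomPriceGreedy$(w_J,k,\delta,R,\eta,T)$.
6. Return a set $S^*$ of largest value among $A_1,\dots,A_{J+1}$.

### 5.1 The Approximation Ratio of FastPriceGreedy

Let $Z=A_1\cup\dots\cup A_{J+1}$ and $m(u)=\min\{w_0(u),f^+(u\mid Z)\}$. Write $\mathbb E_0$ for expectation conditioned on the outcome of BuildCaps. Applying Theorem 1 to each call in turn bounds the capped gains that remain.

**Lemma 7.** Fix the outcome of BuildCaps. Every locally independent set $X$ satisfies
$$\mathbb E_0[m(X)]\le(1+13\delta)k\,\mathbb E_0[f(S^*)]+3w_0(X)/B^3.$$

We apply this bound to $O$ and to the five parts of $W$. Averaging Lemma 6(1) over $i$ divides the contribution of $W$ by $\ell$, and Lemma 2 handles non-monotonicity.

**Lemma 8.** FastPriceGreedy has ratio $(1+50\delta)(k+2+1/k)$. For monotone $f$ it has ratio $(1+50\delta)(k+1)$.

### 5.2 Complexity Analysis on FastPriceGreedy

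A cap $w_s(u)$ depends on the earlier calls only through their union $Z_s$. Evaluating it therefore takes $\mathcal O(1/\delta)$ queries, however many calls have been made.

**Lemma 9.** With $\eta=\min\{\frac12,k\delta\}$, the expected number of queries of FastPriceGreedy is
$$\mathcal O\Big(\min\Big\{\frac n{k\delta^3}\log^2\frac1\delta,\ \ \frac n{k\delta\eta^6}\log^4\frac1\delta\Big\}\Big).$$

Our main result follows from Lemmas 8 and 9. For its first part take $\delta=\epsilon/50$. For its second part take $\delta=\Delta/(200k)$ and use $k+2+1/k\le4k$.

**Theorem 2.** For maximizing a non-negative submodular function over a $k$-system, there are randomized algorithms with the following guarantees.

1. For any $\epsilon\in(0,\frac12]$: ratio $(1+\epsilon)(k+2+1/k)$ with $\mathcal O\big(\frac n{k\epsilon^3}\log^2\frac1\epsilon\big)$ expected queries.
2. For any $\Delta\in(0,k]$: ratio $k+2+1/k+\Delta$ with $\mathcal O\big(n(\Delta^{-1}+\Delta^{-7})\log^4\frac{2k}\Delta\big)$ expected queries.

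For monotone functions, $k+2+1/k$ can be replaced by $k+1$ in both parts.

**Remark:** For $k\ge2$, take $\Delta=\frac34\sqrt k$. The ratio is then strictly below $(1+\sqrt k)^2$, and the expected number of queries is $\mathcal O(n\log^4(2k)/\sqrt k)$. So a single parameter setting improves both bounds of Han et al. (2021), whatever their choice of $\epsilon$.

## 6 Lower Bounds on Query Complexity

The following bounds hold already for $f(S)=|S|$ and partition matroids in which every singleton is independent. Such a matroid is a $k$-system for every $k\ge1$.

**Theorem 3.** Suppose an algorithm has ratio $\alpha$ on all $k$-systems with $n$ elements and makes at most $Q$ expected queries on each instance. Then $Q\ge\frac n{4\alpha}-\frac32$. If the algorithm is deterministic, then $Q\ge\frac{n-\alpha}2-1$.

**Remark:** Fix $\epsilon$, let $\alpha=(1+\epsilon)(k+2+1/k)$, and suppose $n\ge12\alpha$. By Theorems 2 and 3, the randomized query complexity of ratio $\alpha$ is $\Theta(n/k)$, while the deterministic query complexity is $\Omega(n)$.

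## 7 Conclusion

For fixed $\epsilon$, we have determined up to a constant factor the number of queries needed for ratio $(1+\epsilon)(k+2+1/k)$ over a $k$-system. We do not claim that the dependence on $\epsilon$, or the additive term $2+1/k$, is optimal. In particular, we leave open whether ratio $k+\mathcal O(1)$ is possible with $\mathcal O(n/k)$ queries.

## A Missing Proofs from Section 4

A surplus of $u$ is at most $w(u)$, and an accepted price is at most a surplus. By induction on $t$,
$$(1-\eta)^{t-1}w(u)/R\le a_t(u)\le b_t(u)\le w(u).\tag{1}$$
Also, since $\ln\frac1{1-\eta}\le\frac\eta{1-\eta}$, the definitions of $\lambda$ and $p$ give
$$\ln R+T\ln\frac1{1-\eta}\le\lambda pT.\tag{2}$$

### A.1 Proof of Lemma 3

Condition on all earlier rounds and on $\xi_t(v)$ for all $v\ne u$. Drop the index $t$ and the argument $u$. Then $a>0$ is fixed, and $c>a$ almost surely.

Consider a hypothetical run of this round in which $u$ has infinite price, and let $\beta\ge a$ be the final value of $b$ in that run. The number $\beta$ does not depend on $\xi$. The actual run agrees with the hypothetical one until the first time a surplus of $u$ is at least $c$. Hence $u$ is accepted exactly when $c\le\beta$, and $b=\min\{c,\beta\}$.

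Write $\beta=ae^{\lambda z}$ with $z\ge0$. Then $Y=\mathbf 1\{\xi\le z\}$ and $b=ae^{\lambda\min\{\xi,z\}}$. Therefore
$$\mathbb E[\ln(b/a)]=\lambda\,\mathbb E[\min\{\xi,z\}]=\lambda(1-e^{-z})=\lambda\,\mathbb E[Y],$$
$$\mathbb E[b-a]=\int_0^z\lambda ae^{\lambda x}\Pr[\xi>x]\,dx=\lambda\int_0^zae^{\lambda x}e^{-x}\,dx=\lambda\,\mathbb E[cY].$$
Removing the conditioning proves the lemma. ∎

### A.2 Proof of Lemma 4

If $w(u)=0$, then $\Gamma_u=\emptyset$ and $Y_t(u)=\rho_t(u)=0$. So assume $w(u)>0$, and drop the argument $u$.

Using $a_{t+1}=(1-\eta)b_t$ together with (1) and (2), we get
$$\sum_{t=1}^T\ln\frac{b_t}{a_t}=\ln\frac{b_T}{a_1}+(T-1)\ln\frac1{1-\eta}\le\lambda pT.$$
The first identity of Lemma 3 now gives $\sum_t\mathbb E[Y_t]\le pT$.

Next, $b_tY_t=c_tY_t$, so $\rho_t=b_t-(\kappa+1)c_tY_t$. By the second identity and $\lambda=\eta(\kappa+1)$,
$$\mathbb E[\rho_t]=\mathbb E\Big[b_t-\frac{b_t-a_t}\eta\Big]=\frac{\mathbb E[a_t-a_{t+1}]}\eta.$$
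The sum over $t$ is at most $a_1/\eta=w/(R\eta)$. The claim follows because $\eta T\ge1$. ∎

### A.3 Proof of Lemma 5

For $v\in S_t$, let $\tau_v$ be the threshold at which $v$ is accepted. For $u\in X\setminus S_t$, let
$$d(u)=\min\{w(u),f^+(u\mid S_t)\}-b_t(u).$$
For $\tau\in\Gamma$, define
$$S^\tau=\{v\in S_t:\tau_v\ge\tau\},\qquad X^\tau=\{u\in X\setminus S_t:\tau\in\Gamma_u,\ \tau<d(u)\}.$$

We first show that $|X^\tau|\le\kappa|S^\tau|$. Let $u\in X^\tau$. Then $d(u)>0$, so $f^+(u\mid S_t)=f(u\mid S_t)$. Let $S'\subseteq S^\tau$ be the current solution when $(\tau,u)$ is scanned. If $S'+u$ were independent, the algorithm would compute a surplus of at least
$$\min\{w(u),f(u\mid S_t)\}-\tau>b_t(u).$$
This is impossible, because $u$ is not accepted in this round and so $b_t(u)$ is at least each of its surpluses. Thus $S^\tau+u\notin\mathcal I$. Admissibility gives $X^\tau\in\mathcal I$, so Lemma 1 yields $|X^\tau|\le k|S^\tau|\le\kappa|S^\tau|$.

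For every $\tau'\in\Gamma$, summing a geometric series gives
$$\gamma\sum_{\tau\in\Gamma:\,\tau\le\tau'}\tau=(1+\gamma)\tau'.\tag{3}$$
Suppose $d(u)>0$. Applying (3) to the largest threshold strictly below $d(u)$ gives $d(u)\le\gamma\sum_{\tau\in\Gamma:\,\tau<d(u)}\tau$. By (3) again, thresholds below $w(u)/R$ contribute at most $2w(u)/R$ to this bound. The other thresholds lie in $\Gamma_u$, since $d(u)\le w(u)$. Hence
$$d(u)\le\frac{2w(u)}R+\gamma\sum_{\tau:\,u\in X^\tau}\tau.$$
This inequality is trivially true when $d(u)\le0$. Summing over $u$ and using (3) once more,
$$\sum_{u\in X\setminus S_t}d(u)\le\frac{2w(X)}R+\gamma\kappa\sum_{\tau\in\Gamma}\tau|S^\tau|=\frac{2w(X)}R+(1+\gamma)\kappa\sum_{v\in S_t}\tau_v.$$

Each accepted element $v$ increases $f$ by at least $\tau_v+c_t(v)$, and $f(\emptyset)\ge0$. So $\sum_{v\in S_t}\tau_v\le f(S_t)-c_t(S_t)$. Since prices are non-negative,
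$$\sum_{u\in X\setminus S_t}d(u)\le\frac{2w(X)}R+(1+\gamma)\kappa f(S_t)-\kappa\,c_t(X\cap S_t).$$
Adding $b_t(X\setminus S_t)$ to both sides proves the lemma, because $f^+(u\mid S_t)=0$ for $u\in S_t$. ∎

### A.4 Proof of Theorem 1

Every $S_t$ is independent by construction. Part 1 is the first claim of Lemma 4. For part 2, take expectations in Lemma 5, average over $t$, and apply the second claim of Lemma 4.

For part 3, note that (1) and (2) give $a_t(u)\ge w(u)e^{-\lambda pT}$. If $w(u)>0$ and $\xi_t(u)>pT$, then $c_t(u)>w(u)$, so $u$ is not accepted in round $t$. Elements with $w(u)=0$ are never accepted.

Call $u$ *active* if $\xi_t(u)\le pT$ for some $t\in[T]$. This event has probability at most $\min\{1,pT^2\}$, and deciding it takes no query. Inactive elements are never accepted, so deleting them changes none of the sets $S_t$.

We therefore evaluate caps and run the scans only for active elements. Each of them costs at most $C$ queries for its cap and $\mathcal O(|\Gamma_u|)=\mathcal O(\frac1\gamma\log R)$ queries per round. ∎

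## B Missing Proofs from Section 5

### B.1 Proof of Lemma 6

*Part 1.* Start from $Z$ and insert the elements of $O\cup U_i$ in the order of $\mathcal N$. When $u$ is inserted, the current set contains both $Z$ and $U_i^<(u)$. The gain is therefore at most $f^+(u\mid Z)$, and also at most $f^+(u\mid U_i^<(u))\le w_0(u)$.

*Part 2.* Partition $W$ by level modulo 5. If two elements have caps in $[\tau,B^4\tau]$, their levels differ by at most 4. So all such elements of one part have the same level $j$, and they lie in the independent set $I_j$.

*Part 3.* For the analysis only, build an independent set $G\subseteq W$ by scanning $W$ in non-increasing order of $w_0$ and adding each element whenever this is feasible. Let $G_j$ be the set of elements of $G$ of level at least $j$.

No element of $I_j\setminus G_j$ can be added to $G_j$, so Lemma 1 gives $|I_j|\le k|G_j|$. Since $B\ge2$,
$$w_0(W)\le\sum_jB^{j+1}|I_j|\le kB\sum_jB^j|G_j|\le2kB\,w_0(G).$$
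Every $u\in U_i$ has $w_0(u)=f(u\mid U_i^<(u))$. Submodularity and the feasibility of $G\cap U_i$ then give
$$w_0(G\cap U_i)\le f(G\cap U_i)\le f(O).$$
Thus, in every execution,
$$w_0(W)\le2k\ell B\,f(O).\tag{4}$$

Call an element of positive cap and level $j$ *eligible* if it can be added to $I_j$ when its turn comes. Its cap and its eligibility are determined before its own coin is tossed, and an eligible element enters $W$ with probability $q$. So the expected total cap of all eligible elements is $\mathbb E[w_0(W)]/q$.

An ineligible element of level $j$ cannot be added to the final set $I_j$. By Lemma 1, $O$ contains at most $k|I_j|$ such elements, and their total cap is at most $kB\,w_0(I_j)$. Using $1/q\le kB$ and (4),
$$\mathbb E[w_0(O)]\le(kB+1/q)\,\mathbb E[w_0(W)]\le4k^2\ell B^2f(O).$$
Finally, $4k^2\ell\le8k^2/\delta\le\delta B$. This proves the bound for $O$, and (4) gives the bound for $W$. ∎

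### B.2 Proof of Lemma 7

Put $\phi=w_0/B^3$. In every call of RandomPriceGreedy we have $\Gamma_u\subseteq[w_0(u)/B^4,\,w_0(u)]$. If $J=0$, this holds because the caps are $w_0$ and the range parameter is $B^3$. Otherwise, the caps lie between $\phi$ and $w_0$, and the range parameter is $12$ or $1/\delta$, both at most $B$. So $X$ is admissible in every call.

If $J=0$, the lemma is immediate from Theorem 1(2). Assume $J\ge1$ and write $V_0=\mathbb E_0[f(S^*)]$. Put $Z_{J+1}=Z$ and
$$m_s(u)=\min\{w_0(u),f^+(u\mid Z_s)\}.$$
Since $m_s\le m_{s-1}\le w_{s-1}$ and $A_s\subseteq Z_s$,
$$m_s(u)\le\min\{w_{s-1}(u),f^+(u\mid A_s)\}\qquad(1\le s\le J+1).\tag{5}$$

For $1\le s\le J$ we have $w_s\le\phi+m_s$. Apply Theorem 1(2) to call $s$, conditioned on everything before it, and then take expectations. Together with (5) and $f(A_s)\le f(S^*)$, this gives
$$\mathbb E_0[w_s(X)]\le\phi(X)+2\cdot2^{J-s}kV_0+\tfrac14\mathbb E_0[w_{s-1}(X)].$$
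Unrolling this recurrence and using $4^J\ge B^3$,
$$\mathbb E_0[w_J(X)]\le\sum_{i\ge0}4^{-i}\big(\phi(X)+2^{i+1}kV_0\big)+4^{-J}w_0(X)\le\tfrac73\phi(X)+4kV_0.$$
The last call has $R=1/\delta$. By (5) and Theorem 1(2),
$$\mathbb E_0[m(X)]\le(1+\delta)kV_0+3\delta\big(\tfrac73\phi(X)+4kV_0\big)\le(1+13\delta)kV_0+3\phi(X).\qquad∎$$

### B.3 Proof of Lemma 8

Let $V=\mathbb E[f(S^*)]$ and
$$H=\frac1\ell\sum_{i=1}^\ell\mathbb E[f(O\cup U_i\cup Z)].$$
We bound $H$ from both sides.

*Upper bound.* We first check that $J\le\delta k$. If $J>0$, then $k>\delta^{-2}\ge10^4$ and $B^3\le k^{27/2}$. Hence
$$J\le1+10\ln k\le\sqrt k\le\delta k.$$
By subadditivity, $\mathbb E[f(Z)]\le(J+1)V\le(1+\delta k)V$.

The set $O$ is independent and hence locally independent. Lemma 7, with parts 2 and 3 of Lemma 6, gives
$$\mathbb E[m(O)]\le(1+13\delta)kV+3\delta f(O),$$
$$\mathbb E[m(W)]\le5(1+13\delta)kV+3\delta f(O).$$
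The sets $U_i$ partition $W$, and $1/\ell\le\delta$. Averaging Lemma 6(1) over $i$ therefore yields
$$\begin{aligned}H&\le\mathbb E[f(Z)]+\mathbb E[m(O)]+\delta\,\mathbb E[m(W)]\\&\le(1+\delta k)V+(1+5\delta)(1+13\delta)kV+4\delta f(O)\\&\le(1+20\delta)(k+1)V+4\delta f(O).\end{aligned}\tag{6}$$

*Lower bound.* Fix $u$ and $i$. We bound $\Pr[u\in U_i\cup Z]$ by three terms, using Theorem 1(1) for the last two.

- We have $\Pr[u\in U_i]\le q\le\delta$.
- For $1\le s\le J$, we have $\Pr[u\in A_s]\le(2+\ln12)/(2^{J-s}k)$. These terms occur only when $k>\delta^{-2}$, and then their sum is at most $10/k\le\delta$.
- In the last call, $\frac1{1-\eta}\le1+2\eta\le1+2k\delta$ and $\frac{\ln R}{\eta T}\le k\delta$. So $\Pr[u\in A_{J+1}]\le\frac1{k+1}+3\delta$.

Apply Lemma 2 to $g(Y)=f(O\cup Y)$ and the random set $U_i\cup Z$. This gives
$$H\ge\Big(\frac k{k+1}-5\delta\Big)f(O).$$
Combining this with (6) and $\frac k{k+1}\ge\frac12$, we get
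$$f(O)\le\frac{1+20\delta}{1-18\delta}\cdot\frac{(k+1)^2}k\,V\le(1+50\delta)\Big(k+2+\frac1k\Big)V.$$

If $f$ is monotone, then $H\ge f(O)$. In that case (6) gives
$$f(O)\le\frac{1+20\delta}{1-4\delta}(k+1)V\le(1+50\delta)(k+1)V.\qquad∎$$

### B.4 Proof of Lemma 9

Let $L=\ln(1/\delta)$. BuildCaps makes $\mathcal O(qn\ell)=\mathcal O(n/k)$ expected queries. Afterwards any cap $w_s(u)$ can be computed from at most $\ell+1$ marginal gains, so Theorem 1(3) applies with $C=\mathcal O(1/\delta)$.

Call $s\le J$ has $p\le5/(2^{J-s}k)$, and its parameters $\gamma,R,T$ are absolute constants. Its expected cost is $\mathcal O(n/(2^{J-s}k\delta))$. These costs sum to $\mathcal O(n/(k\delta))$, which is within both claimed bounds.

In the last call, either $R=1/\delta$, or $k\le\delta^{-2}$ and $R=(k/\delta)^9\le\delta^{-27}$. So $\ln R=\mathcal O(L)$. Since $\eta\le k\delta$,
$$T=\mathcal O\Big(\frac L{\eta^2}\Big),\qquad pT=\frac1{k+1}\Big(\frac T{1-\eta}+\frac{\ln R}\eta\Big)=\mathcal O\Big(\frac L{k\eta^2}\Big).$$
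By Theorem 1(3), the expected cost of this call is
$$\mathcal O\Big(n\cdot\min\Big\{1,\frac{L^2}{k\eta^4}\Big\}\cdot\frac{L^2}{\delta\eta^2}\Big).$$

The second term of the minimum gives the bound $\mathcal O(nL^4/(k\delta\eta^6))$. For the other claimed bound there are two cases.

- If $\eta=\frac12$, the bound just obtained is $\mathcal O(nL^2/(k\delta^3))$, because $L\le1/\delta$.
- If $\eta=k\delta$, the first term of the minimum gives $\mathcal O(nL^2/(k^2\delta^3))$.

Finally, consider Step 6. If all the sets $A_s$ are empty, it needs no query. Otherwise it evaluates the non-empty sets and possibly $\emptyset$, and this cost is dominated by that of the calls which produced the non-empty sets. ∎

## C Missing Proofs from Section 6

### C.1 Proof of Theorem 3

Let $f(S)=|S|$. For a hidden set $F\subseteq\mathcal N$, let
$$\mathcal I_F=\{S\subseteq\mathcal N:|S\setminus F|\le1\}.$$
This is a partition matroid, and the optimal value is at least $|F|$. Value queries reveal nothing about $F$.

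Treat the output as one additional independence query. We answer a query $S$ by inspecting its uninspected elements one at a time, where inspecting $u$ reveals whether $u\in F$. We stop when two elements of $S$ are known to lie outside $F$, or when all of $S$ has been inspected. This determines the answer.

Each query inspects at most two new elements outside $F$. The output is independent, so all of its elements end up inspected.

*Randomized algorithms.* Put each element in $F$ independently with probability $\frac12$. Whether an element is ever inspected does not depend on its own membership in $F$. So the expected numbers of inspected elements inside and outside $F$ are equal, and both are at most $2(Q+1)$.

The output has at most one element outside $F$, so its expected size is at most $2Q+3$. The expected optimum is at least $n/2$. Hence $n/2\le\alpha(2Q+3)$, which is the first bound.

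*Deterministic algorithms.* Run the algorithm with $F=\emptyset$, and let $D$ be the set of inspected elements. Then $|D|\le2(Q+1)$, and the output has size at most 1.

With $F=\mathcal N\setminus D$, all answers and therefore the output are unchanged, but the optimum is at least $n-2(Q+1)$. Hence $\alpha\ge n-2Q-2$, which is the second bound. ∎
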